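# Can Regularization Hide Model Multiplicity? A Root-n Barrier for Rashomon Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

For lightly regularized ridge regression, model multiplicity starts to widen conformal prediction intervals at a Rashomon tolerance of order $\sigma^2/p$. If only $k$ features matter, one might expect a good penalty to raise this threshold to about $\sigma^2/k$. We show that accuracy itself prevents this. Under Gaussian design, with $k$ polynomially below $\sqrt n$ and $p$ polynomially above it, the threshold is $O(\sigma^2/\sqrt n)$ for every rate-optimal convex penalty. The same holds for every penalty, convex or not, that adapts to sparsity. We also find the exact frontier. The Rashomon prediction intervals of the Lasso grow linearly in the tolerance, with an explicit slope of order $\sqrt n$. No equally accurate convex penalty gives asymptotically narrower intervals, and no equally accurate adaptive penalty does so throughout a wide window of tolerances. Finally, the barrier can be removed by editing each model's predictions on an $n^{-2}$ fraction of inputs.

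## 1 INTRODUCTION

A Rashomon prediction interval (RPI) is the range of predictions made by all models whose training objective is within $\varepsilon$ of optimal. Nguyen et al. [2026] showed that for ridge regression with a vanishing penalty, the RPI overtakes the split-conformal interval at $\varepsilon^\star=\sigma^2z_{1-\alpha/2}^2/p$. Their benchmarks have at most eleven features and lie below this threshold. With thousands of features the threshold is tiny, but a practitioner would then use a penalty that exploits structure. Since the penalty also shapes the Rashomon set, we ask:

> *Among all penalties that learn well, how far can the best one postpone the transition?*

For sparse signals, the answer is order $\sigma^2/\sqrt n$, even when a single feature matters. Our contributions are:

1. a finite-sample inequality that turns the accuracy of any penalized estimator into a lower bound on its RPI width (Theorem 3);
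2. the exact asymptotic RPI width of the Lasso (Theorem 4);
3. lower bounds with the same leading constant for all convex penalties and all adaptive penalties (Theorems 5 and 6), and the resulting threshold (Corollary 7);
4. two ways past the barrier, which show the role of its hypotheses (Theorem 9).

## 2 RELATED WORK

**Rashomon sets and their intervals.** The Rashomon effect goes back to Breiman [2001]. Coker et al. [2021] computed prediction ranges for least squares. Nguyen et al. [2026] added conformal calibration and the phase transition. Their optimality theorem fixes the Rashomon set and minimizes over intervals containing its predictions, whereas we minimize over the objective that generates the set. Fox et al. [2026] find that dropping features reduces predictive multiplicity. Our results limit how much of such a reduction a penalty can deliver.

**Limits of convex penalties.** Bellec [2018] and Celentano and Montanari [2022] prove risk lower bounds for general convex penalties. Lemma 11 uses Bellec's idea of sending the signal amplitude to infinity. The risk bound in Theorem 4(i) is of a known type [Bickel et al., 2009, Bellec, 2018], and we prove it for completeness. These works study the minimizer, while we study the width of the sublevel sets.

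**Adaptive confidence sets.** The rate $n^{-1/2}$ also limits the squared radius of honest confidence balls [Li, 1989, Nickl and van de Geer, 2013]. Closest to our bounds is the result of Cai and Guo [2017] for dense loadings $x$ and sparsity $m$ polynomially below $\sqrt p$. An interval that covers $x^\top\theta$ for every $m$-sparse $\theta$ must have length at least of order $\sigma\|x\|_\infty m\sqrt{\log p/n}$, even at sparser signals. This is the order of our bound at $\varepsilon\asymp\sigma^2m\log p/n$.

We assume no coverage and obtain exact constants. Our barrier also holds where inference is easy. For $p=n^{3/4}$, least squares gives confidence intervals for $X_0^\top\theta^\star$ of vanishing length, yet the RPIs studied here reach the noise level at $\varepsilon\asymp\sigma^2/\sqrt n$.

**Planting.** Lemma 10 compares a null model with a planted one, a device familiar from random constraint satisfaction [Achlioptas and Coja-Oghlan, 2008]. We make the comparison with the transportation inequality of Talagrand [1996].

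## 3 PROBLEM FORMULATION

### 3.1 SETUP AND NOTATION

The training sample $\mathcal S=(X,Y)$ satisfies $Y=X\theta^\star+\xi$. Unless stated otherwise, $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries, $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, and $\theta^\star$ is any deterministic vector with at most $k\ge1$ nonzero entries. The test point $X_0\sim\mathcal N(0,I_p)$ is independent of $\mathcal S$. Write $\langle y,y'\rangle_n=y^\top y'/n$, with norm $\|\cdot\|_n$, and $z=z_{1-\alpha/2}$.

A *penalty* is a proper lower semicontinuous function $g:\mathbb R^p\to(-\infty,\infty]$. It may depend on $X$, $\sigma$ and $k$, but not on the responses. For each response vector $y$, we assume that

$$J_y(\theta)=\|y-X\theta\|_n^2+2g(\theta)$$

has a measurably chosen minimizer $\hat\theta(y)$. We write $\hat\theta=\hat\theta(Y)$.

**Definition 1** (Width and Critical Tolerance). Let $\mathcal R(\varepsilon)=\{\theta:J_Y(\theta)\le J_Y(\hat\theta)+\varepsilon\}$. The RPI at $x$ is the interval spanned by $\{x^\top\theta:\theta\in\mathcal R(\varepsilon)\}$. By symmetry of $X_0$, its mean width is

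$$\bar W(\varepsilon)=2\,\mathbb E\Big[\sup_{\theta\in\mathcal R(\varepsilon)}X_0^\top(\theta-\theta_0)\,\Big|\,\mathcal S\Big],\tag{1}$$

where $\theta_0$ may be either $\hat\theta$ or $\theta^\star$. The population split-conformal width is $\bar W_{\rm CP}=2z(\sigma^2+\|\hat\theta-\theta^\star\|^2)^{1/2}$. The critical tolerance is $\varepsilon^\star(g)=\inf\{\varepsilon:\bar W(\varepsilon)\ge\bar W_{\rm CP}\}$.

For ridge regression, this is the crossover of Nguyen et al. [2026]. Our asymptotic results use the scaling

$$p=n^{\kappa+o(1)},\qquad k=n^{\beta+o(1)},\qquad \lambda=\sigma\sqrt{\frac{2a\log n}{n}},\tag{2}$$

with constants $0\le\beta<\min\{1,\kappa\}$ and $a>\kappa-\beta$. The minimax risk is $(2+o(1))\sigma^2k\log(p/k)/n$ [Su and Candès, 2016, Guo et al., 2024]. A risk of $k\lambda^2$ is therefore $a/(\kappa-\beta)$ times the minimax risk.

**Definition 2** (Accuracy and Adaptivity). For a signal $\theta$, let $e=\hat\theta(X\theta+\xi)-\theta$ and $\mathrm{err}(\theta)=\max\{\|e\|,\|Xe\|_n\}$. A sequence of penalties is *accurate at sparsity $m$* if, for some deterministic $\iota_n\to0$, with probability tending to one over $X$,

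$$\inf_{\|\theta\|_0\le m}\mathbb P\big(\mathrm{err}(\theta)\le(1+\iota_n)\lambda\sqrt m\ \big|\ X\big)\ge1-\iota_n.$$

It is *adaptive* if it is accurate at $k$ and at every $m=n^{\mu+o(1)}$ with $\beta<\mu<\min\{1,\kappa\}$, where for these $m$ the event also includes $\|e\|_1\le\lambda m\log n$.

These are the usual $\ell_2$, prediction and $\ell_1$ guarantees of sparse regression.

### 3.2 THE CENTRAL QUESTION

Without an accuracy requirement, multiplicity is easy to hide: let $g$ be infinite outside one point. We seek the smallest $\bar W(\varepsilon)$, and the largest $\varepsilon^\star(g)$, that Definition 2 allows. For tolerances satisfying

$$n\varepsilon/\sigma^2=n^{\mu+o(1)},\qquad\beta<\mu<\min\{1,\kappa\},\tag{3}$$

the answer will be

$$W_*(\varepsilon)=\frac{\sqrt n\,\varepsilon}{\sigma\sqrt{A-1}},\qquad A=\frac a{\kappa-\mu}>1.\tag{4}$$

## 4 ACCURACY FORCES MULTIPLICITY

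The basic mechanism needs neither sparsity nor convexity.

**Theorem 3** (Accuracy–Multiplicity Inequality). *Fix any design, any penalty and any $\theta^\star$. Let $\theta_1,\dots,\theta_N$, with $N\ge4$, have pairwise distances at least $4b$ and satisfy $\|X(\theta_j-\theta^\star)\|_n\le t$. Suppose that $\mathbb P(\mathrm{err}(\theta)>b)\le\delta$ for each $\theta\in\{\theta^\star,\theta_1,\dots,\theta_N\}$. Then, with probability at least $1-3\delta$ under $\theta^\star$,*

$$\bar W\big(2t(t+2b)\big)\ge c\,b\sqrt{\log N},$$

*where $c>0$ is universal. The proof is in Appendix B.1.*

**Interpretation.** The Rashomon set contains the fits that would have resulted from nearby signals. Its width therefore reflects everything the objective is able to learn, however simple the actual signal.

Minimax rates are typically certified by packings with $t\asymp b$ and $b^2\asymp\sigma^2\log N/n$ [Yang and Barron, 1999]. Examples include sparse vectors, low-rank matrices and nested subspaces. If the objective attains that rate on such a packing around $\theta^\star$, Theorem 3 gives

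$$\bar W(\varepsilon)\gtrsim\sqrt n\,\varepsilon/\sigma\qquad\text{at some }\varepsilon\asymp\sigma^2\log N/n.$$

When $\log N$ is a large multiple of $\sqrt n$, this forces $\varepsilon^\star=O(\sigma^2/\sqrt n)$, whatever the type of structure.

## 5 RASHOMON PREDICTION INTERVALS FOR THE LASSO

**Theorem 4** (Exact Lasso Width). *Assume (2) and let $g=\lambda\|\cdot\|_1$.*

- *(i) Accuracy: $g$ is adaptive.*
- *(ii) Width: under (3), $\bar W(\varepsilon)=(1+o_P(1))W_*(\varepsilon)$.*

*The proof is in Appendix B.2.*

The ridge width grows like $\sqrt\varepsilon$. The Lasso width is linear in $\varepsilon$ over any constant-factor range, and for a given $\lambda$ it does not depend on $k$. Nearly extreme predictions come from adding about $n\varepsilon/\sigma^2$ small coefficients, on features where the test point and the training noise point the same way.

## 6 THE ROOT-n BARRIER

We now show that $W_*$ is also the limit for other penalties.

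**Theorem 5** (Convex Penalties). *Assume (2) and (3). Every convex penalty that is accurate at sparsity $k$ satisfies*

$$\bar W(\varepsilon)\ge(1-o_P(1))\,W_*(\varepsilon).$$

**Theorem 6** (Arbitrary Penalties). *Assume (2) and (3). For each $\delta>0$ there is a constant $K=K(\delta,A)$ such that every adaptive penalty satisfies, with probability tending to one,*

$$\sup_{\varepsilon/K\le\varepsilon'\le\varepsilon}\frac{\bar W(\varepsilon')}{W_*(\varepsilon')}\ge1-\delta.$$

Both bounds hold at every $k$-sparse signal, including $\theta^\star=0$. The penalty need not be separable or symmetric, and it may be tailored to the design.

*Proof sketch.* Choose an $m$-sparse direction $v$ that aligns with a weighted combination of $X_0$ and $X^\top\xi$. An entropy calculation shows that, given $v$, the test point and the noise are close to fresh Gaussian vectors with a signal planted along $v$. An accurate convex penalty is Lipschitz in sparse directions, so we can move $\hat\theta$ along $v$ at a known cost. For a general penalty, we instead strengthen the planted signal until accuracy forces the estimator to respond, and use the refitted model. In both cases the noise pays a fraction $1/A$ of the cost. The full proofs are in Appendices B.3 and B.4.

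**Corollary 7** (The Threshold). *Assume (2) with $\beta<1/2<\kappa$, and set*

$$\varepsilon^\dagger=\frac{2z\sigma^2}{\sqrt n}\sqrt{\frac a{\kappa-1/2}-1}.$$

- *(i) Lasso: $\varepsilon^\star(g)=(1+o_P(1))\varepsilon^\dagger$. At tolerance $t\varepsilon^\dagger$ with $t>0$ fixed, and with calibration size tending to infinity, the Rashomon-conformal interval of Nguyen et al. [2026] has width $2z\sigma\max\{1,t\}+o_P(\sigma)$.*
- *(ii) Convex penalties accurate at $k$: $\varepsilon^\star(g)\le(1+o_P(1))\varepsilon^\dagger$.*
- *(iii) Adaptive penalties: $\varepsilon^\star(g)\le C\varepsilon^\dagger$ with probability tending to one, where $C$ depends only on $a$ and $\kappa$.*

*The proof is in Appendix B.5.*

**Interpretation.** Letting $a\downarrow\kappa-\beta$, the best threshold for a convex penalty of minimax accuracy is

$$\frac{2z\sigma^2}{\sqrt n}\sqrt{\frac{1-2\beta}{2\kappa-1}}.$$

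With $p\asymp n$ and boundedly many relevant features, this is $2z\sigma^2/\sqrt n$. Regularization thus improves on the ridge threshold by a factor of order $\sqrt n$, and by no more. Any fixed tolerance, such as 5% of the noise variance, is eventually super-critical.

Up to constants, the convex lower bound holds for every design and every response vector.

**Proposition 8** (Finite-Sample Version). *Fix a design whose columns have $\|\cdot\|_n$-norm at most one. Let $g$ be convex, with $\mathbb P(\mathrm{err}(\theta)\le b)\ge2/3$ for every 1-sparse $\theta$. Then for all $Y\in\mathbb R^n$, $\varepsilon>0$ and $1\le m\le p$,*

$$\bar W(\varepsilon)\ge c\sqrt{\log(ep/m)}\,\min\{\varepsilon/b,\ \sqrt{m\varepsilon}\},$$

*where $c>0$ is universal. The proof is in Appendix B.6.*

## 7 TWO WAYS PAST THE BARRIER

One can give up both convexity and adaptivity. Alternatively, one can keep the Lasso objective and give up exact linearity of the predictions.

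Let $[t]_r=\max\{-r,\min\{t,r\}\}$, applied coordinatewise to vectors. Split $\theta$ into layers $\theta^{(j)}=[\theta]_{2^{j+1}}-[\theta]_{2^j}$ for $j\in\mathbb Z$, and define

$$f_\theta(x)=\sum_{j\in\mathbb Z}\big[x^\top\theta^{(j)}\big]_{B\|\theta^{(j)}\|},\qquad B=\sqrt{2\log(2pn^2)}.$$

This rule uses neither the data nor $k$.

**Theorem 9** (Escapes). *Assume (2) with $\beta<1/2$. For some constant $c>0$, the following threshold bounds hold with probability tending to one.*

- *(i) Known sparsity: the constraint $\|\theta\|_0\le k$ gives $\varepsilon^\star\ge c\sigma^2/(k\log n)$. It is accurate at $k$ when $a>8\kappa$.*
- *(ii) Clipping: every $\theta$ satisfies $\mathbb P(f_\theta(X_0)\ne X_0^\top\theta)\le n^{-2}$. If the members of the Lasso's Rashomon set predict with $f_\theta$, then $\varepsilon^\star\ge c\sigma^2/(k\log n+\log^3n)$.*

*The proof is in Appendix B.7.*

## 8 CONCLUSION

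Accuracy and narrow Rashomon intervals are competing goals, and the Lasso attains their exact frontier among convex penalties. In the sparse regime studied here, the transition occurs at order $\sigma^2/\sqrt n$, however few features matter.

The exact constants rely on isotropic Gaussian design and the scaling (2). Convergence may be slow, and we report no experiments. Our lower bounds concern penalties chosen without the responses. Selecting a support first and forming the Rashomon set afterwards can avoid them, but that set omits the multiplicity of the selection step.

## A TOOLS AND LEMMAS

We rescale so that $\sigma=1$. "With high probability" means with probability tending to one. In the asymptotic arguments, constants may depend on $a,\beta,\kappa,\mu$ and $\alpha$.

### A.1 STANDARD FACTS

**(F1) Sudakov minoration** [Vershynin, 2018, Section 7.4]. If $T\subset\mathbb R^p$ contains $N$ points at pairwise distances at least $r$, then $\mathbb E\sup_{\theta\in T}X_0^\top\theta\ge cr\sqrt{\log N}$.

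**(F2) Gaussian Poincaré inequality.** An $r$-Lipschitz function of a standard Gaussian vector has variance at most $r^2$.

**(F3) Transportation** [Talagrand, 1996]. Any law $Q$ on $\mathbb R^d$ can be coupled with $\mathcal N(M,I_d)$ so that the mean squared distance is at most $2\,\mathrm{KL}(Q\,\|\,\mathcal N(M,I_d))$.

**(F4) Matrix deviation** [Vershynin, 2018, Theorem 9.1.1]. For bounded $T$,
$$\mathbb E\sup_{u\in T}\big|\|Xu\|_n-\|u\|\big|\le Cn^{-1/2}\,\mathbb E\sup_{u\in T}|X_0^\top u|.$$

Apply (F4) to the unit $\ell_1$ ball and use Markov's inequality. With high probability,

$$\big|\|Xu\|_n-\|u\|\big|\le\frac{\log n}{\sqrt n}\|u\|_1\qquad\text{for all }u\in\mathbb R^p.\tag{5}$$

In particular, $\|Xu\|_n=(1+o(1))\|u\|$ uniformly over $n^{\mu+o(1)}$-sparse vectors when $\mu<1$.

We also use an inequality valid for every penalty. Expanding the squares gives

$$J_y(\theta')-J_y(\theta)=J_{y'}(\theta')-J_{y'}(\theta)+2\langle y'-y,X(\theta'-\theta)\rangle_n.$$

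Since $\hat\theta(y')$ minimizes $J_{y'}$, it follows that

$$J_Y(\hat\theta(y'))-J_Y(\hat\theta)\le2\big\langle y'-Y,\ X(\hat\theta(y')-\hat\theta)\big\rangle_n.\tag{6}$$

### A.2 PLANTING

**Lemma 10** (Planting by Transportation). *Let $m=n^{\mu+o(1)}$ with $\mu$ as in (3), and let $b=\lambda\sqrt m$. On an extension of the probability space there are a vector $v$ with exactly $m$ nonzero entries, each $\pm m^{-1/2}$, and a vector $(x',\xi')\sim\mathcal N(0,I_{p+n})$ independent of $(X,v)$, such that*

$$X_0=\frac{b\sqrt{n(A-1)}}A\,v+x'+\Delta_1,\qquad\xi=\frac bA\,Xv+\xi'+\Delta_2,$$

*with $\|\Delta_1\|+\|\Delta_2\|=o_P(\sqrt n\,b)$.*

*Proof.* Let $V$ be the set of vectors of the stated form, and put $H^2=nb^2/A=2m(\kappa-\mu)\log n$. Then

$$\log|V|\le m\log(2ep/m)=(1+o(1))H^2/2.$$

Write $G=(X_0,\xi)$ and, for $u\in V$,

$$M_u=\frac bA\big(\sqrt{n(A-1)}\,u,\ Xu\big).$$

On the event (5), $\|M_u\|^2=(1+o(1))H^2$ uniformly in $u$. Let $v$ maximize $G^\top M_u$ over $V$. We have $G^\top M_u=H\zeta^\top u$, where

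$$\zeta=\sqrt{1-1/A}\,X_0+X^\top\xi/\sqrt{An}.$$

Given $\xi$, the entries of $\zeta$ are i.i.d. centered Gaussians of variance $1+o_P(1)$. Their $m$-th largest absolute value is therefore $(1+o_P(1))\sqrt{2\log(p/m)}$, which gives $G^\top M_v\ge(1-o_P(1))H^2$. Since $V=-V$, we always have $G^\top M_v\ge0$. Hence $\mathbb E[G^\top M_v\mid X]\ge(1-o_P(1))H^2$.

Now condition on $X$. Let $\pi_u=\mathbb P(v=u\mid X)$, and let $Q_u$ be the law of $G$ given $v=u$. Its density relative to the standard Gaussian is $\mathbf 1\{v=u\}/\pi_u$. Thus

$$\mathrm{KL}\big(Q_u\,\|\,\mathcal N(M_u,I)\big)=\log(1/\pi_u)-\mathbb E_{Q_u}[G^\top M_u]+\|M_u\|^2/2.$$

The average of this over $u\sim\pi$ is at most

$$\log|V|-H^2+H^2/2+o_P(H^2)=o_P(H^2).$$

Apply (F3) for each $u$. This produces $G'=(x',\xi')$, standard Gaussian conditionally on $(X,v)$, with $\mathbb E[\|G-M_v-G'\|^2\mid X]=o_P(H^2)$. Markov's inequality completes the proof. □

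### A.3 ACCURATE CONVEX PENALTIES ARE LIPSCHITZ

**Lemma 11.** *Fix $X$ and a convex penalty $g$. Suppose that $\mathbb P(\mathrm{err}(\theta)\le b)\ge2/3$ for all $k$-sparse $\theta$. Then*

$$g(\theta+u)\le g(\theta)+b\|Xu\|_n$$

*for all $\theta\in\mathbb R^p$ and all $k$-sparse $u$.*

*Proof.* We may assume $g(\theta)<\infty$. Let $R>1$. The events $\{\mathrm{err}(Ru)\le b\}$, $\{\langle\xi,Xu\rangle_n\le0\}$ and $\{\|\xi\|_n\le3\}$ fail with probabilities at most $1/3$, $1/2$ and $1/9$. Some $\xi$ therefore lies in all three. Write $\theta_R=\hat\theta(RXu+\xi)=Ru+e$.

Optimality gives $X^\top(\xi-Xe)/n\in\partial g(\theta_R)$, so

$$g(\theta_R)\le g(\theta)+\langle\xi-Xe,X(\theta_R-\theta)\rangle_n\le g(\theta)+Rb\|Xu\|_n+(3+b)(b+\|X\theta\|_n).$$

By convexity,

$$g\big((1-1/R)\theta+\theta_R/R\big)\le g(\theta)+b\|Xu\|_n+O(1/R).$$

As $R\to\infty$, the argument of $g$ tends to $\theta+u$, because $\|e\|\le b$. Lower semicontinuity gives the claim. □

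## B FULL PROOFS

### B.1 PROOF OF THEOREM 3

Use the same noise $\xi$ for every signal, and put $\hat\theta_j=\hat\theta(X\theta_j+\xi)$. By Markov's inequality, with probability at least $1-3\delta$ we have $\mathrm{err}(\theta^\star)\le b$, and $\mathrm{err}(\theta_j)\le b$ for at least $N/2$ indices $j$.

For these indices, (6) gives $J_Y(\hat\theta_j)-J_Y(\hat\theta)\le2t(t+2b)$. The corresponding points $\hat\theta_j$ are at pairwise distances at least $2b$. Apply (F1) and (1), noting that $\log(N/2)\ge\frac12\log N$. □

### B.2 PROOF OF THEOREM 4

Condition on a design satisfying (5). Each entry of $w=X^\top\xi/n$ is then a centered Gaussian of variance $(1+o(1))/n$. Let $T_r(y)=y-[y]_r$ denote soft thresholding. We use two elementary bounds:

$$y^\top u\le r\|u\|_1+\|T_r(y)\|\,\|u\|,\qquad\mathbb E\,T_r(Z)^2\le\nu e^{-r^2/(2\nu)}\ \text{ for }Z\sim\mathcal N(0,\nu).\tag{7}$$

**Part (i).** Fix $c_0\in(0,1)$ with $a(1-c_0)^2>\kappa-\beta$. By (7),

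$$\mathbb E\|T_{(1-c_0)\lambda}(w)\|^2\le n^{\kappa-1-a(1-c_0)^2+o(1)}=o(k\lambda^2).$$

Let $m\ge k$ be one of the sparsities in Definition 2. Let $\theta$ be supported in a set $S$ of size $m$, and put $y=X\theta+\xi$. We have $\mathbb E\|w_S\|^2=O(m/n)=o(m\lambda^2)$. Markov's inequality and (7) now show that, with high probability and for all $u$,

$$J_y(\theta+u)-J_y(\theta)\ge\|Xu\|_n^2-2w^\top u+2\lambda\|u_{S^c}\|_1-2\lambda\sqrt m\|u\|\tag{8}$$

$$\ge\|Xu\|_n^2+2c_0\lambda\|u_{S^c}\|_1-(2+o(1))\lambda\sqrt m\|u\|.\tag{9}$$

The failure probability and the $o(1)$ term do not depend on $\theta$ or $X$.

Take $u=e=\hat\theta(y)-\theta$. By first-order optimality and convexity of $g$, the left side is at most $-\|Xe\|_n^2$. Hence $\|e\|_1\le C\sqrt m\|e\|$, and (5) gives $\|Xe\|_n=(1+o(1))\|e\|$. Inequality (9) also gives $2\|Xe\|_n^2\le(2+o(1))\lambda\sqrt m\|e\|$. Therefore $\mathrm{err}(\theta)\le(1+o(1))\lambda\sqrt m$ and $\|e\|_1\le C\lambda m$.

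**Radius of the Rashomon set.** Take $\theta=\theta^\star$ and $m=k$, and suppose $k\lambda^2\le\varepsilon\le1/\log n$. If $\theta^\star+u\in\mathcal R(\varepsilon)$, the left side of (8) is at most $\varepsilon$. By (9),

$$\|u\|_1\le C\big(\sqrt k\|u\|+\varepsilon/\lambda\big),\qquad\|Xu\|_n^2\le\varepsilon+3\sqrt\varepsilon\|u\|.$$

The first bound and (5) give $\|u\|\le2\|Xu\|_n+C\varepsilon\sqrt{\log n}$. Combining this with the second, we obtain with high probability

$$\|\theta-\theta^\star\|\le C\sqrt\varepsilon\qquad\text{for all }\theta\in\mathcal R(\varepsilon).\tag{10}$$

**Part (ii).** The lower bound follows from part (i) and Theorem 5. For the upper bound, fix $1<A'<A$ and put $s=\sqrt{(A'-1)/n}$. For $\theta^\star+u\in\mathcal R(\varepsilon)$, inequalities (8), (7) and (10) give

$$\begin{aligned}2sX_0^\top u&\le\varepsilon+2(sX_0+w)^\top u-2\lambda\|u\|_1+4\lambda\sqrt k\|u\|\\&\le\varepsilon+C\sqrt\varepsilon\,\big(\|T_\lambda(sX_0+w)\|+\lambda\sqrt k\big).\end{aligned}$$

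Each entry of $sX_0+w$ has variance $(A'+o(1))/n$. Since $a/A'>\kappa-\mu$,

$$\mathbb E\|T_\lambda(sX_0+w)\|^2\le n^{\kappa-1-a/A'+o(1)}=o(\varepsilon).$$

Also $k\lambda^2=o(\varepsilon)$. Take the supremum over $u$ and average over $X_0$. By (1) and Markov's inequality, $\bar W(\varepsilon)\le(1+o_P(1))\varepsilon/s$. Now let $A'\uparrow A$. □

### B.3 PROOF OF THEOREM 5

Apply Lemma 10 with $m=k\lceil n\varepsilon/k\rceil$, so that $b^2=m\lambda^2\asymp\varepsilon\log n$. Because $(x',\xi')$ is independent of $(X,v)$,

$$X_0^\top v=(1+o_P(1))\frac{b\sqrt{n(A-1)}}A,\qquad\langle\xi,Xv\rangle_n=(1+o_P(1))\frac bA.$$

Split $v$ into $m/k$ pieces, each $k$-sparse and of norm $\sqrt{k/m}$. Lemma 11 applies with error level $(1+o(1))\lambda\sqrt k$. Together with (5), it gives with high probability, for all $t>0$,

$$g(\hat\theta+tv)-g(\hat\theta)\le(1+o(1))\,\frac mk\cdot\lambda\sqrt k\cdot t\sqrt{k/m}=(1+o(1))\,tb.$$

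Accuracy also gives $\|X(\hat\theta-\theta^\star)\|_n=o_P(b)$, since $k=o(m)$. Expanding the squared loss,

$$J_Y(\hat\theta+tv)-J_Y(\hat\theta)\le2t^2+2tb\big(1-1/A+o_P(1)\big).$$

Fix $\delta\in(0,1)$ and take $t=(1-\delta)A\varepsilon/(2b(A-1))$. Then $t^2=o(\varepsilon)$, so $\hat\theta+tv\in\mathcal R(\varepsilon)$ with high probability. Consequently,

$$\sup_{\theta\in\mathcal R(\varepsilon)}X_0^\top(\theta-\hat\theta)\ge tX_0^\top v=(1-\delta+o_P(1))\,W_*(\varepsilon)/2$$

with high probability. The supremum is always nonnegative, so its conditional mean given $\mathcal S$ is at least $(1-\delta-o_P(1))W_*(\varepsilon)/2$. Apply (1) and let $\delta\downarrow0$. □

### B.4 PROOF OF THEOREM 6

Fix $\omega\in(0,1/10]$ and put $D=A-1+A\omega$. Apply Lemma 10 with

$$m=\lfloor A\varepsilon/(6D\lambda^2)\rfloor=n^{\mu+o(1)}.$$

Define $E(\rho)=2D\rho b^2/A$. Then $E(3)\le\varepsilon$ and $E(3)/\varepsilon\to1$.

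**The refitted model.** Set

$$\theta'=\theta^\star+(1+\omega)bv,\qquad y'=X\theta'+\xi',\qquad d=\hat\theta(y')-\theta^\star.$$

The vector $\theta'$ is $(m+k)$-sparse, $k=o(m)$, and $\xi'$ is standard Gaussian given $(X,v)$. Adaptivity therefore applies. With high probability,

$$\|d-(1+\omega)bv\|\le(1+o(1))b,\qquad\|d\|_1\le Cb\sqrt m\log n.$$

It follows that $\|d\|\le3b$ and that $\rho=v^\top d/b$ lies in $[\omega/2,\,2.2]$. Applying (5) to $v\pm d/b$ and polarizing gives $\langle Xv,Xd\rangle_n=\rho b+o(b)$.

**Its excess objective.** By Lemma 10, $y'-Y=(D/A)bXv-\Delta_2$, where $\|\Delta_2\|_n=o_P(b)$. Accuracy at $k$ gives $\mathrm{err}(\theta^\star)=o_P(b)$. Hence (6) yields

$$J_Y(\theta^\star+d)-J_Y(\hat\theta)\le E(\rho)+o_P(b^2).\tag{11}$$

**Its prediction.** The vector $d$ is a function of $(X,v,\xi')$, so it is independent of $x'$. Thus $x'^\top d=O_P(b)$, and Lemma 10 gives

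$$X_0^\top d=\frac{\rho b^2\sqrt{n(A-1)}}A+o_P(\sqrt n\,b^2).\tag{12}$$

**Passing to the mean width.** The value of $\rho$ may depend on $X_0$, so we discretize. Consider the finitely many values $\rho_j=(\omega/2)(1+\omega)^j$, $j\ge0$, that do not exceed $3$. For large $n$, each $\varepsilon_j=E(\rho_j)$ lies in $[\omega\varepsilon/7,\varepsilon]$. Define

$$h_j(x)=\sup\{x^\top(\theta-\theta^\star):\theta\in\mathcal R(\varepsilon_j),\ \|\theta-\theta^\star\|\le3b\}.$$

With high probability the set contains $\hat\theta$. The function $h_j$ is determined by $\mathcal S$ and is $3b$-Lipschitz. By (F2) and (1), simultaneously over the finite grid,

$$h_j(X_0)\le\bar W(\varepsilon_j)/2+O_P(b).$$

Choose $j$ with $\rho_{j-2}\le\rho<\rho_{j-1}$. This index is in the grid because $2.2(1+\omega)^2<3$. By (11), $\theta^\star+d\in\mathcal R(\varepsilon_j)$ with high probability, and so $h_j(X_0)\ge X_0^\top d$. Since $\rho\ge\rho_j/(1+\omega)^2$ and $b=o(\sqrt n\,b^2)$, (12) gives

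$$\frac{\bar W(\varepsilon_j)}{W_*(\varepsilon_j)}\ge\frac{A-1}{(A-1+A\omega)(1+\omega)^2}-o_P(1).$$

Choose $\omega$ so that the fraction on the right exceeds $1-\delta$, and take $K=7/\omega$. □

### B.5 PROOF OF COROLLARY 7

Accuracy at $k$ implies $\bar W_{\rm CP}=2z+o_P(1)$. Each tolerance $t\varepsilon^\dagger$ satisfies (3) with $\mu=1/2$, and $W_*(t\varepsilon^\dagger)=2zt$. Since $\bar W$ is nondecreasing, Theorems 4 and 5 give the threshold claims in (i) and (ii). For (iii), Theorem 6 with $\delta=1/2$ gives $\bar W(t\varepsilon^\dagger)\ge zt/K$ with high probability. Take $t=3K$.

It remains to find the calibrated width. Write the raw RPI as $[L(x),U(x)]$. The Rashomon-conformal interval extends it on each side by the conformal quantile of the calibration scores $\max\{0,L(X_i)-Y_i,Y_i-U(X_i)\}$.

By (10), the functions $U(x)-x^\top\theta^\star$ and $x^\top\theta^\star-L(x)$ are $o(1)$-Lipschitz. Each has mean $\bar W/2=zt+o_P(1)$. By (F2), all but an $o_P(1)$ fraction of the scores are within $o_P(1)$ of $(|\xi_i|-zt)_+$. Their conformal quantile is therefore $(z-zt)_++o_P(1)$, and the total width is $2z\max\{1,t\}+o_P(1)$. □

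### B.6 PROOF OF PROPOSITION 8

By Lemma 11 with $k=1$, the penalty is finite and $b$-Lipschitz for the $\ell_1$ norm. Its subgradient $X^\top(Y-X\hat\theta)/n$ thus has entries bounded by $b$ in absolute value. For every $u$,

$$J_Y(\hat\theta+u)-J_Y(\hat\theta)\le\|Xu\|_n^2+4b\|u\|_1.$$

Let $s$ contain the signs of the $m$ largest entries of $X_0$ in absolute value, and zeros elsewhere. Given their positions, the signs are independent and symmetric, so $\mathbb E\|Xs\|_n^2\le m$. Hence $\|Xs\|_n^2\le2m$ with probability at least $1/2$. On that event $\hat\theta+ts\in\mathcal R(\varepsilon)$, where

$$t=\min\Big\{\sqrt{\varepsilon/(4m)},\ \varepsilon/(8bm)\Big\}.$$

The quantity $X_0^\top s$ depends only on the sorted absolute values of $X_0$, and so is independent of $s$. Splitting the coordinates into $m$ blocks and taking the maximum in each shows that $\mathbb E X_0^\top s\ge cm\sqrt{\log(ep/m)}$. By (1), $\bar W(\varepsilon)\ge t\,\mathbb EX_0^\top s$, which is the claim. □

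### B.7 PROOF OF THEOREM 9

**Part (i).** If $\theta^\star+u\in\mathcal R(\varepsilon)$, then $u$ is $2k$-sparse and

$$\|Xu\|_n^2\le\varepsilon+2\sqrt{2k}\,\|w\|_\infty\|u\|,\qquad w=X^\top\xi/n.$$

Given (5), we have $\|w\|_\infty^2\le(2\kappa+o(1))\log n/n$ with high probability. Taking $\varepsilon=0$ gives $\mathrm{err}(\theta^\star)^2\le(16\kappa+o(1))k\log n/n$, which is the accuracy claim.

For $\varepsilon\ge k\lambda^2$ we obtain $\|u\|\le C\sqrt\varepsilon$. Then

$$\bar W(\varepsilon)\le C\sqrt{k\varepsilon}\,\mathbb E\|X_0\|_\infty\le C\sqrt{k\varepsilon\log n}.$$

Take $\varepsilon=c/(k\log n)$ with $c$ small. This exceeds $k\lambda^2$ for large $n$, because $\beta<1/2$.

**Part (ii).** Each coordinate of $\theta^{(j)}$ is a nondecreasing 1-Lipschitz function of the same coordinate of $\theta$, bounded in absolute value by $2^j$. The layers sum to $\theta$.

At most $p$ indices $j$ have some $|\theta_i|\in(2^j,2^{j+1})$. Every other nonzero layer is proportional to the sign vector of $\theta$ restricted to one of at most $p$ upper level sets of $|\theta|$. The layers thus have at most $2p$ distinct directions. The probability that any of them is clipped at $X_0$ is at most $2pe^{-B^2/2}=n^{-2}$.

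Now suppose $\|\theta-\theta^\star\|\le r$. Choose $j_0$ with $r/\sqrt k\le2^{j_0}<2r/\sqrt k$, and put $B_x=\max\{B,\|x\|_\infty\}$.

*Upper layers.* All layers of $\theta$ and $\theta^\star$ with $j\ge j_0$ are supported on a common set of at most $2k$ coordinates. By coordinatewise monotonicity,

$$\sum_{j\ge j_0}\|\theta^{(j)}-\theta^{\star(j)}\|_1\le\sqrt{2k}\,r.$$

Each summand of $f_\theta(x)$ is $B_x$-Lipschitz in its layer for the $\ell_1$ norm. These layers therefore contribute at most $B_x\sqrt{2k}\,r$ to $|f_\theta(x)-f_{\theta^\star}(x)|$.

*Lower layers.* For $j<j_0$ we have $\|\theta^{\star(j)}\|\le\sqrt k\,2^j\le r$, and hence $\|\theta^{(j)}\|\le2r$. Both norms are also at most $\sqrt p\,2^j$. Because of the clipping, these layers contribute at most

$$2B\sum_{j<j_0}\min\{2r,\sqrt p\,2^j\}\le CBr\log p.$$

By (10), we may take $r=C\sqrt\varepsilon$ when $k\lambda^2\le\varepsilon\le1/\log n$. The mean width of the clipped RPI is then at most $C\sqrt{\varepsilon\log n}\,(\sqrt k+\log n)$. The conformal width remains $2z+o_P(1)$, since clipping changes the fitted model with probability at most $n^{-2}$. Taking $\varepsilon=c/(k\log n+\log^3n)$ with $c$ small completes the proof. □

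## C OPEN RESEARCH DIRECTIONS

- Theorem 6 has the sharp constant over a window of tolerances. The best constant for non-convex penalties at one prescribed tolerance is not determined here.
- Theorem 3 gives the order of the barrier for other structures, such as low rank. Their exact frontiers remain open.
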